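# HOW FAR THE ACCURACY OF ESTIMATION CAN BE IMPROVED ON A HÖLDER CLASS OF NON-INTEGER ORDER

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Lepski's random normalizing factors allow one to announce an accuracy better than the minimax one when the data agree with a hypothesis. Consider white noise of level $\varepsilon$, $L_2$-loss and a bounded Hölder class of order $\beta$. For a parametric hypothesis meeting the interior of the class, the optimal announced accuracy at a fixed level is $\varepsilon^{4\beta/(4\beta+1)}$. For every non-integer $\beta$ we find the best accuracy when the hypothesis may lie on the boundary of the Hölder ball. Its order is $\varepsilon^{(4\beta+1)/(4\beta+2)}$ for $0<\beta<1$, and $\varepsilon^{(8m+9)/(8m+10)}$ for $m<\beta<m+1$, $m=1,2,\dots$ The lower bound holds for every hypothesis containing a function that does not touch the sup-norm bound of the class. An explicit family with $m+1$ parameters attains it. The proof rests on a curvature estimate for the Hölder ball, obtained from optimal transport with concave cost.

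## 1. Introduction

We observe
$$dX_\varepsilon(t)=f(t)\,dt+\varepsilon\,dw(t),\qquad 0\le t\le1,$$
where $w$ is a Wiener process and $\varepsilon\to0$. The law of the observation is $\mathbf P_f$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ refer to $L_2[0,1]$. Throughout the paper
$$\beta=m+\tau,\qquad m\in\{0,1,2,\dots\},\qquad 0<\tau<1 .$$
Let $H(\beta,Q)$ consist of the $f\in C^m[0,1]$ with $|f^{(m)}(x)-f^{(m)}(y)|\le Q|x-y|^\tau$ for all $x,y$. For given $Q,L>0$ the signal belongs to
$$\Sigma=\{f\in H(\beta,Q):\ \|f\|_\infty\le L\}.$$
The minimax rate of convergence on $\Sigma$ is $\varphi_\varepsilon=\varepsilon^{2\beta/(2\beta+1)}$.

Lepski (1997) proposed to test a hypothesis $\mathbf H_0: f\in\Sigma_0$, where $\Sigma_0\subset\Sigma$, and to announce a better accuracy when it is accepted. The announcement must remain valid on the whole of $\Sigma$. The gain depends on $\Sigma_0$. How large can it be for the most favourable hypothesis?

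**1.1. Random normalizing factors.** We recall Lepski's definitions. A random normalizing factor (r.n.f.) is a statistic $\varrho_\varepsilon$ with two values, $\varphi_\varepsilon$ and $a_\varepsilon\in(0,\varphi_\varepsilon)$. Given levels $\alpha_\varepsilon$, we write $\varrho_\varepsilon\in\Omega(\Sigma_0)$ if
$$\limsup_{\varepsilon\to0}\ \alpha_\varepsilon^{-1}\sup_{f\in\Sigma_0}\mathbf P_f\{\varrho_\varepsilon=\varphi_\varepsilon\}\le1 .$$
For $q>0$ the risk of an estimator $\tilde f_\varepsilon$ is
$$R_\varepsilon(\tilde f_\varepsilon,\varrho_\varepsilon)=\sup_{f\in\Sigma}\mathbf E_f\big(\varrho_\varepsilon^{-1}\|\tilde f_\varepsilon-f\|\big)^q .$$

**Definition 1.** *An r.n.f. $\hat\varrho_\varepsilon\in\Omega(\Sigma_0)$ with second value $\hat a_\varepsilon$ is optimal if the following two conditions hold.*

1. *Some estimator $\hat f_\varepsilon$ satisfies $\limsup_{\varepsilon\to0}R_\varepsilon(\hat f_\varepsilon,\hat\varrho_\varepsilon)\le M^*$, where $M^*<\infty$ does not depend on the levels.*
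2. *For every $\varrho_\varepsilon\in\Omega(\Sigma_0)$ with $a_\varepsilon=o(\hat a_\varepsilon)$, one has $\inf_{\tilde f_\varepsilon}R_\varepsilon(\tilde f_\varepsilon,\varrho_\varepsilon)\to\infty$.*

Theorem 1 of Lepski (1997) treats compact parametric families, with $q\ge2$ and $\varepsilon^a\le\alpha_\varepsilon\le2^{-5}$ for some $a>0$. The optimal second value found there is
$$\Big(\varepsilon^4\ln\frac1{\alpha_\varepsilon}\Big)^{\beta/(4\beta+1)}. \tag{1.1}$$
The lower bound uses his assumption A4: some member of the family lies in $H(\beta,Q_1)$ with $Q_1<Q$. This leaves room to add small bumps with random signs. Without A4 there may be no such room. For non-integer $\beta$ we know of no earlier lower bound, beyond the parametric order $\varepsilon$, that covers the whole boundary of the Hölder ball.

**1.2. The limit of improvement.** Put $\lambda_\varepsilon=\ln(1/\alpha_\varepsilon)$ and
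$$d_\varepsilon=\begin{cases}\lfloor\varepsilon^{-2/(2\beta+1)}\rfloor,& m=0,\\ \lfloor\varepsilon^{-2/(4m+5)}\rfloor,& m\ge1,\end{cases}\qquad\qquad \psi_\varepsilon=\varepsilon\,(d_\varepsilon\lambda_\varepsilon)^{1/4}.$$
Thus $\psi_\varepsilon\asymp\varepsilon^{\kappa(\beta)}\lambda_\varepsilon^{1/4}$, where
$$\kappa(\beta)=\frac{4\beta+1}{4\beta+2}\quad(0<\beta<1),\qquad\qquad\kappa(\beta)=\frac{8m+9}{8m+10}\quad(m<\beta<m+1,\ m\ge1).$$
We assume that, for a fixed $\bar\alpha$,
$$0<\alpha_\varepsilon\le\bar\alpha<1,\qquad\lambda_\varepsilon=o(d_\varepsilon). \tag{1.2}$$
This includes Lepski's range of levels, and it implies $\psi_\varepsilon=o(\varphi_\varepsilon)$.

Under (1.2) we prove two results. No hypothesis containing a function with $\|f_0\|_\infty<L$ allows an accuracy of smaller order than $\psi_\varepsilon$ (Theorem 1). An explicit parametric hypothesis allows the accuracy $\psi_\varepsilon$ (Theorem 2).

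So (1.1) can be improved by a power of $\varepsilon$, but the parametric rate stays a power of $\varepsilon$ away. For $\beta=3/2$, the minimax exponent is $3/4$, the exponent in (1.1) is $6/7$, and the limit is $17/18$. For $\beta>1$ the limit depends only on the integer part of $\beta$.

**Remark 1.** The condition $\|f_0\|_\infty<L$ keeps small perturbations of $f_0$ under the bound $L$. The same room is tacitly used in formula (6.43) of Lepski (1997). We do not treat hypotheses all of whose members touch this bound, nor integer $\beta$, and we do not seek sharp constants.

## 2. Consequences for confidence sets

Call a random $L_2$-ball *$\gamma$-honest* if its coverage probability, minimized over $\Sigma$, has lower limit at least $1-\gamma$. The size of honest balls was studied by Hoffmann and Lepski (2002), Baraud (2004), Cai and Low (2006) and Robins and van der Vaart (2006). On classes of smoothness $\beta$, the familiar barrier $\varepsilon^{4\beta/(4\beta+1)}$ is proved at points in the interior of the class. The next statement includes the boundary of the Hölder ball. The function $f_*$ is defined in Section 4, and $c_*$ is the constant of Theorem 1.

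**Proposition 1.** *Let $\alpha_\varepsilon\equiv\alpha>0$, $\gamma>0$ and $\gamma+\alpha^{1/4}<1$. The radius $\hat r_\varepsilon$ of any $\gamma$-honest ball satisfies*
$$\liminf_{\varepsilon\to0}\mathbf P_{f_0}\{\hat r_\varepsilon>c_*\psi_\varepsilon\}\ge\alpha$$
*at every $f_0\in\Sigma$ with $\|f_0\|_\infty<L$. Conversely, for some $C<\infty$ there is a $\gamma$-honest ball with $\mathbf P_{f_*}\{\hat r_\varepsilon>C\psi_\varepsilon\}\le\alpha$ for small $\varepsilon$.*

## 3. Relations to local hypothesis testing

Let $r_\varepsilon(f_0)$ be the infimum of those $r$ for which some test of $f=f_0$, of level $\alpha_\varepsilon$, has second type error at most $\gamma$ on $\{f\in\Sigma:\|f-f_0\|\ge r\}$.

**Proposition 2.** *Assume (1.2), $\gamma>0$, $\gamma+\bar\alpha^{1/4}<1$ and $\|f_*\|_\infty\le L'<L$. Then*
$$\inf\{r_\varepsilon(f_0):\ f_0\in H(\beta,Q),\ \|f_0\|_\infty\le L'\}\ \asymp\ r_\varepsilon(f_*)\ \asymp\ \psi_\varepsilon .$$

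At $f_0=0$ and for fixed errors, the order of $r_\varepsilon$ is $\varepsilon^{4\beta/(4\beta+1)}$, see Ingster (1993). Kim (2026) gives the dependence on both error probabilities at the centre of a Sobolev ellipsoid.

The closest work on the position of the null is Wei and Wainwright (2020). For Sobolev ellipsoids they obtain the rate $\varepsilon^{8\beta/(8\beta+1)}$ at certain points near the boundary. Their general lower bound involves the distance to the boundary and vanishes on it. Wei, Wainwright and Guntuboyina (2019) test at the vertex of a cone. In the local rates of Balakrishnan and Wasserman (2019) for Hölder densities, the null acts through the size of the density.

Our lower bound uses Ingster's second moment method, whose form for general sets is studied by Abdalla, Paouris and Vershynin (2026). The difficulty here is to construct a prior at an arbitrary point of the Hölder ball.

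## 4. Example of a most favourable hypothesis

Let $\Phi$ be the even, 2-periodic function with
$$\Phi(t)=2^{\tau-1}\operatorname{sgn}(t-\tfrac12)\,|t-\tfrac12|^\tau,\qquad 0\le t\le1 .$$
On $[0,1]$ we have $|\Phi(x)-\Phi(y)|\le|x-y|^\tau$. This follows from subadditivity of $t^\tau$ for points on one side of $1/2$, and from concavity for points on opposite sides. Equality holds when $x+y=1$. The inequality extends to $\mathbf R$, since $\Phi(t)=\Phi(\operatorname{dist}(t,2\mathbf Z))$. Also $\Phi(t+1)=-\Phi(t)$.

Let $\Phi_m$ be the periodic $m$-fold primitive of $\Phi$ with mean zero. Put
$$f_*(t)=Q\,N_0^{-\beta}\,\Phi_m(N_0t),$$
where $N_0$ is the least positive integer for which $\|f_*\|_\infty<L$. Then $f_*\in\Sigma$. These are the standard extremal functions of Hölder classes in approximation theory, see Korneichuk (1991). The link between such extremal problems and mass transfer appears in Bagdasarov (1999).

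Let $\mathcal P_m$ be the space of polynomials of degree at most $m$. Our hypothesis is
$$\mathbf H_0:\ f\in\Sigma_*=(f_*+\mathcal P_m)\cap\Sigma .$$
This is polynomial regression with a known offset. It satisfies Lepski's assumptions A1–A3 and violates A4.

## 5. Main results

**5.1. Lower bound for an arbitrary hypothesis.**

**Theorem 1.** *Let $\beta$ be non-integer and let (1.2) hold. There is $c_*=c_*(\beta,Q)>0$ with the following property. Fix $L'<L$, and let $f_0\in H(\beta,Q)$, possibly depending on $\varepsilon$, satisfy $\|f_0\|_\infty\le L'$. If events $\mathcal B_\varepsilon$ satisfy $\limsup_{\varepsilon\to0}\alpha_\varepsilon^{-1}\mathbf P_{f_0}(\mathcal B_\varepsilon^c)\le1$, then*
$$\inf_{\tilde f_\varepsilon}\ \sup_{f\in\Sigma}\ \mathbf P_f\big(\mathcal B_\varepsilon\cap\{\|\tilde f_\varepsilon-f\|>c_*\psi_\varepsilon\}\big)\ \ge\ 1-\alpha_\varepsilon^{1/4}-o(1). \tag{5.1}$$
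*In particular, let $\Sigma_0\subset\Sigma$ contain a function with $\|f_0\|_\infty<L$. Then $\inf_{\tilde f_\varepsilon}R_\varepsilon(\tilde f_\varepsilon,\varrho_\varepsilon)\to\infty$ for every $q>0$ and every $\varrho_\varepsilon\in\Omega(\Sigma_0)$ with $a_\varepsilon=o(\psi_\varepsilon)$.*

**5.2. Optimal factor for the hypothesis $\Sigma_*$.** The test combines a linear statistic and a quadratic one. Divide $[0,1]$ into $N_0$ equal blocks. On block $i=0,\dots,N_0-1$ use the coordinate $x=N_0t-i-\frac12\in[-\frac12,\frac12]$.

Put $\eta=1/(8m+10)$. Let $\omega$ be the odd function given on $(0,\frac12)$ by
$$\omega(x)=1\quad(m=0),\qquad\qquad\omega(x)=\big(x(\tfrac12-x)\big)^{m-\frac12+\eta}\quad(m\ge1).$$
Then $\omega^{(m)}\in L_2$, and the derivatives of order below $m$ vanish at $0$ and $\pm\frac12$. Define $u_*(t)=c\,(-1)^{m+i}\omega^{(m)}(x)$ on block $i$, with $c>0$ such that $\|u_*\|=1$.

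Next we divide $[0,\frac12]$ into cells.

- If $m=0$, take $d_\varepsilon$ equal cells.
- If $m\ge1$, consider all $r=2^{-j}$ with $j\ge3$ and $r\ge\varepsilon$. Cut each of $[r,2r]$ and $[\frac12-2r,\frac12-r]$ into $n_r=\lceil d_\varepsilon r^{2\eta}\rceil$ equal cells. The two remaining end intervals, of length less than $2\varepsilon$, are also cells.

Reflect this partition to $[-\frac12,0]$ and use it on each block. Let $V_\varepsilon$ consist of the functions that are polynomials of degree at most $m$ on every cell. Then $\dim V_\varepsilon=O(d_\varepsilon)$.

Choose orthonormal bases $p_0,\dots,p_m$ of $\mathcal P_m$ and $e_1,\dots,e_n$ of $V_\varepsilon\ominus\mathcal P_m$. Put $\lambda'=\ln(3/\alpha_\varepsilon)$ and
$$Y(u)=\langle f_*,u\rangle-\int_0^1u\,dX_\varepsilon,\qquad\qquad\hat f^{(0)}_\varepsilon=f_*-\sum_{j=0}^mY(p_j)p_j,$$
$$\mathcal A_\varepsilon=\Big\{Y(u_*)\le\varepsilon\sqrt{2\lambda'}\Big\}\cap\Big\{\sum_{i=1}^nY(e_i)^2\le\varepsilon^2\big(n+2\sqrt{n\lambda'}+2\lambda'\big)\Big\}.$$
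Let $\bar f_\varepsilon$ be a piecewise polynomial estimator with $\sup_{f\in\Sigma}\mathbf E_f\|\bar f_\varepsilon-f\|^q=O(\varphi_\varepsilon^q)$ for all $q>0$, as in Lepski (1997, (6.21)). Finally set
$$(\hat\varrho_\varepsilon,\hat f_\varepsilon)=\begin{cases}(\psi_\varepsilon,\ \hat f^{(0)}_\varepsilon)&\text{on }\mathcal A_\varepsilon,\\ (\varphi_\varepsilon,\ \bar f_\varepsilon)&\text{on }\mathcal A_\varepsilon^c.\end{cases}$$

**Theorem 2.** *Let $\beta$ be non-integer, let $q>0$ and let (1.2) hold. Then $\hat\varrho_\varepsilon$ is an optimal r.n.f. for $\Sigma_*$, and*
$$\limsup_{\varepsilon\to0}R_\varepsilon(\hat f_\varepsilon,\hat\varrho_\varepsilon)\le M^*,$$
*where $M^*<\infty$ depends only on $\beta,Q,L,q,\bar\alpha$.*

**Remark 2.** Lepski's upper bound does not use A4. Thus, in his range of levels, the optimal accuracy of a parametric hypothesis containing a function with $\|f_0\|_\infty<L$ lies in order between $\psi_\varepsilon$ and (1.1). Both ends occur.

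**Remark 3.** The proof of Theorem 1 needs the strict concavity of $t^\tau$, and one should not expect it to extend to $\tau=1$. For example, if $\beta=1$ and $f_0(t)=Qt$, then all differences $f_0-f$ are monotone. The testing radius for the monotone cone in $\mathbf R^n$ is only of order $\varepsilon(\ln n)^{1/4}$, see Wei, Wainwright and Guntuboyina (2019).

Let us explain informally where the exponents come from. The functional $\Lambda=\langle u_*,f_*-f\rangle$ is nonnegative on $H(\beta,Q)$, and the linear statistic certifies that it is at most of order $\varepsilon\sqrt{\lambda_\varepsilon}$. Small values of $\Lambda$ make $f_*-f$ easy to approximate. With about $d$ cells, the main term of the squared error is $d^{-\beta}\Lambda$ for $m=0$ and $d^{-2m-2}\Lambda$ for $m\ge1$. The second expression does not involve $\tau$, because $f_*-f$ is close to a function with $m+1$ derivatives in $L_2$. Equating these errors with the fluctuation $\varepsilon^2\sqrt{d\lambda_\varepsilon}$ of the quadratic statistic gives $d_\varepsilon$.

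Priors with random signs cannot give the lower bound: by (6.9) below, $f_*\pm g\in H(\beta,Q)$ forces $g\in\mathcal P_m$. For $m=0$ we use sparse bumps of one sign. For $m\ge1$ we project a Gaussian vector onto the Hölder ball, choosing its centre so that the projection has mean close to $f_0$. The main step is to show that this projection keeps of order $d_\varepsilon$ degrees of freedom near every point of the ball.

## 6. Proofs of Theorems 1 and 2

We write $d,\lambda,\psi$ for $d_\varepsilon,\lambda_\varepsilon,\psi_\varepsilon$ and take $\varepsilon$ small. The positive constants $c,C$ may change from line to line.

**6.1. Proof of Theorem 1.** Dividing the observation by $Q$ replaces $\varepsilon$ by $\varepsilon/Q$ and changes $d$ and $\psi$ by bounded factors. We may therefore assume $Q=1$. Put $K=H(\beta,1)$. In this subsection the constants depend only on $\beta$. We begin by stating four lemmas.

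**Lemma 1.** *For each $f_0\in K$ there are a random function $g$ with $f_0+g\in K$, an event $\mathcal E$ and a number $\rho\le\psi$ such that, uniformly in $f_0$:*

*(a) $\mathbf P(\mathcal E)\to1$, and $\|g\|\le\rho$ on $\mathcal E$;*

*(b) $\mathbf E\big[1_{\mathcal E}1_{\mathcal E'}\exp\{\langle g,g'\rangle/\varepsilon^2\}\big]\le e^{\lambda/2}$, where $(g',\mathcal E')$ is an independent copy;*

*(c) $e^{\rho^2/\varepsilon^2}\sup_{u\in L_2}\mathbf P\{\|g-u\|\le c_*\psi\}\to0$ for some $c_*=c_*(\beta)>0$.*

The other lemmas are needed only for $m\ge1$. The set $K$ is the sum of $\mathcal P_m$ and a compact convex set, so it is closed and convex in $L_2$. The metric projection $\Pi$ onto $K$ satisfies
$$\langle z-\Pi z,\ f-\Pi z\rangle\le0,\qquad f\in K. \tag{6.1}$$
Consequently $\langle(I-\Pi)z-(I-\Pi)z',\ \Pi z-\Pi z'\rangle\ge0$, and both $\Pi$ and $I-\Pi$ are 1-Lipschitz.

Let $V\subset L_2$ have a finite orthonormal basis $(e_i)$, and let $z_0\in L_2$. By Rademacher's theorem for maps with values in a Hilbert space (Benyamini and Lindenstrauss (2000, ch. 6)), the restriction of $\Pi$ to $z_0+V$ has a derivative $A=A_z:V\to L_2$ at almost every $z$. Put
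$$T(z)=\sum_i\langle e_i,Ae_i\rangle=\sum_i\|Ae_i\|^2+\sum_i\langle e_i-Ae_i,Ae_i\rangle. \tag{6.2}$$
All terms on the right are nonnegative. Such a divergence is used as the number of degrees of freedom by Meyer and Woodroofe (2000).

**Lemma 2.** *Let $m\ge1$. There are an integer $\nu\ge1$ and $c_0>0$, depending only on $\beta$, with the following property. Let $d\ge40$, and let $V$ be the space of piecewise polynomials of degree at most $m$ on $\nu d$ equal intervals. Then, for every $z_0\in L_2$,*
$$T(z)\ge c_0d\quad\text{for almost every } z\in z_0+V\text{ with }\|z-\Pi z\|\le d^{-2m-2}.$$

To prove this we express (6.1) as a transport problem. Put
$$k_x(t)=\frac{(t-x)^{m-1}}{(m-1)!}\,1\{t>x\},\qquad k_{x,y}=\frac1{y-x}\int_x^yk_a\,da,\qquad k_{x,x}=k_x,$$
$$\mu_z(x)=\langle z-\Pi z,\ k_x\rangle,\qquad F_z=(\Pi z)^{(m)},\qquad S_z(x,y)=|x-y|^\tau-F_z(x)+F_z(y)\ge0 .$$
The function $\mu_z$ is absolutely continuous, and $\|\mu_z'\|_1\le\|z-\Pi z\|$.

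Since $K+\mathcal P_m=K$, (6.1) gives $z-\Pi z\perp\mathcal P_m$. By Taylor's formula,
$$\langle z-\Pi z,f\rangle=\int_0^1\mu_zf^{(m)}\quad\text{for } f\in C^m,\qquad\qquad\int_0^1\mu_z=0 .$$
Hence $F_z$ maximizes $\int\mu_zF$ over the functions $F$ that are 1-Lipschitz for the metric $|x-y|^\tau$. By the Kantorovich–Rubinstein theorem (Villani (2003, Theorems 1.3 and 1.14)), this maximum equals the minimum of $\int|x-y|^\tau d\pi$ over measures $\pi$ on $[0,1]^2$ with marginals $\mu_z^+(x)dx$ and $\mu_z^-(y)dy$. Let $\pi_z$ be a minimizer. Then $\int S_z\,d\pi_z=0$, so
$$S_z(x,y)=0\quad\text{and}\quad\mu_z(x)>0>\mu_z(y)\qquad\text{for }\pi_z\text{-almost all }(x,y). \tag{6.3}$$

Say that $(a,b)$ *crosses* $(x,y)$ if one of $a,b$ lies strictly between $x$ and $y$, and the other lies outside the closed interval with these endpoints. The next lemma is a quantitative form of the no-crossing rule of McCann (1999).

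**Lemma 3.** *If $(a,b)$ crosses $(x,y)$ and $\ell=|x-y|$, then for every $z$*
$$S_z(x,y)+S_z(a,b)\ge\tfrac14\tau(1-\tau)\,\ell^{\tau-2}\min(|a-x|,\ell)\,\min(|b-y|,\ell).$$

It leads to the following curvature estimate.

**Lemma 4.** *Let $m\ge1$ and $z,v,u\in L_2$. Suppose that $t^{-1}(\Pi(z+tv)-\Pi z)\to v-u$ as $t\downarrow0$. Then*
$$\int\frac{|x-y|^\tau\,\langle u,k_{x,y}\rangle^2}{|\mu_z(x)\mu_z(y)|}\,\pi_z(dx,dy)\le C\,\langle u,\ v-u\rangle .$$

6.1.1. *Proof of Theorem 1.* Take $g$ and $\mathcal E$ from Lemma 1. Since $g\in H(\beta,2)$, Taylor's formula and the equivalence of norms on $\mathcal P_m$ give $\|g\|_\infty\le C(h^{-1/2}\|g\|+h^\beta)$ for $0<h\le1$. Taking $h=\psi$ shows that $f_0+g\in\Sigma$ on $\mathcal E$ for small $\varepsilon$.

Let $Z_g=d\mathbf P_{f_0+g}/d\mathbf P_{f_0}$. Then $\mathbf E_{f_0}Z_gZ_{g'}=\exp\{\langle g,g'\rangle/\varepsilon^2\}$. By the Cauchy–Schwarz inequality and (b),
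$$\mathbf E\big[1_{\mathcal E}\mathbf P_{f_0+g}(\mathcal B_\varepsilon^c)\big]=\mathbf E_{f_0}\big[1_{\mathcal B_\varepsilon^c}\,\mathbf E(1_{\mathcal E}Z_g)\big]\le\big(\mathbf P_{f_0}(\mathcal B_\varepsilon^c)\,e^{\lambda/2}\big)^{1/2}\le(1+o(1))\,\alpha_\varepsilon^{1/4}.$$
Under $\mathbf P\otimes\mathbf P_{f_0}$ any estimator is independent of $g$. The Cauchy–Schwarz inequality for this product measure gives
$$\mathbf E\big[1_{\mathcal E}\mathbf P_{f_0+g}\{\|\tilde f_\varepsilon-f_0-g\|\le c_*\psi\}\big]\le\Big(e^{\rho^2/\varepsilon^2}\sup_u\mathbf P\{\|g-u\|\le c_*\psi\}\Big)^{1/2}\to0 .$$
Subtracting both bounds from $\mathbf P(\mathcal E)=1-o(1)$ proves (5.1).

For the last assertion take $\mathcal B_\varepsilon=\{\varrho_\varepsilon=a_\varepsilon\}$. The risk of every estimator is then at least $(c_*\psi/a_\varepsilon)^q(1-\bar\alpha^{1/4}-o(1))$, which tends to infinity. ∎

6.1.2. *Proof of Lemma 1.* Put $p=\sqrt{\lambda/d}$. Then $p\to0$, $dp\to\infty$ and $\psi^2=\varepsilon^2dp$.

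**a.** $m=0$. For $I_j=((j-1)/d,\ j/d)$ consider the extensions of McShane (1934),
$$f_j^+(x)=\min_{y\in[0,1]\setminus I_j}\{f_0(y)+|x-y|^\tau\},\qquad f_j^-(x)=\max_{y\in[0,1]\setminus I_j}\{f_0(y)-|x-y|^\tau\}.$$
Both belong to $K$ and equal $f_0$ outside $I_j$, and $f_j^-\le f_0\le f_j^+$. The function $a^\tau+b^\tau-(a+b)^\tau$ increases in each variable. Together with the Hölder condition on $f_0$ this gives
$$f_j^+(x)-f_j^-(x)\ge(2-2^\tau)\operatorname{dist}(x,I_j^c)^\tau .$$
So one of the functions $f_j^\pm-f_0$ has norm at least $cd^{-\tau-1/2}\ge\theta\varepsilon$, where $\theta=\theta(\tau)\in(0,\frac16]$.

The same sign works for $n$ of the intervals, with $d/2\le n\le d$. Shrink the corresponding functions to norm exactly $\theta\varepsilon$ and call them $g_1,\dots,g_n$. By convexity $f_0+g_j\in K$. The $g_j$ have one sign and disjoint supports, and $K$ is closed under maxima and minima. Hence $f_0+\sum_{j\in J}g_j\in K$ for every index set $J$.

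We now use the sparse prior familiar from testing in an orthant, see Wei, Wainwright and Guntuboyina (2019). Let $\xi_j$ be independent Bernoulli variables with mean $p$, and put
$$g=\sum_j\xi_jg_j,\qquad\mathcal E=\Big\{\sum_j\xi_j\le2np\Big\},\qquad\rho^2=2np\,\theta^2\varepsilon^2\le\psi^2 .$$
Since $np\to\infty$, (a) holds. The expectation in (b) is at most
$$\big(1+p^2(e^{\theta^2}-1)\big)^n\le\exp\{\lambda(e^{\theta^2}-1)\}\le e^{\lambda/2}.$$

Take $c_*=\theta/4$. Two values of $g$ in one ball of radius $c_*\psi$ differ in at most $dp/4\le np/2$ coordinates. As $p\le\frac12$, the Hamming distance from $\xi$ to any fixed binary vector is stochastically at least binomial $(n,p)$. Chernoff's inequality bounds the probability of the ball by $e^{-np/8}$. Since $\rho^2/\varepsilon^2\le np/18$, (c) follows.

**b.** $m\ge1$. Take $V$ from Lemma 2, of dimension $n=(m+1)\nu d$. Let $\xi$ be standard Gaussian in $V$. For $\zeta\in L_2$ put
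$$\sigma=\frac{\psi}{2\sqrt n},\qquad z=f_0+\zeta+\sigma\xi,\qquad g=\Pi z-f_0 .$$
The map $\zeta\mapsto(1+p)^{-1}\mathbf E(z-\Pi z)=(1+p)^{-1}(\zeta-\mathbf Eg)$ is a strict contraction of $L_2$. Choose $\zeta$ to be its fixed point. Then $\bar g:=\mathbf Eg=-p\zeta$.

Inequality (6.1) with $f=f_0$ reads $\|g\|^2\le\langle\zeta+\sigma\xi,g\rangle$. Taking expectations,
$$\mathbf E\|g\|^2+p\|\zeta\|^2\le\sigma\mathbf E\langle\xi,g\rangle\le\tfrac12\psi\,(\mathbf E\|g\|^2)^{1/2}.$$
Hence $\mathbf E\|g\|^2\le\psi^2/4$ and $p\|\zeta\|^2\le\psi^2/16$. Therefore
$$\mathbf E\|g\|\le\psi/2,\qquad\|\zeta\|\le\tfrac14\varepsilon\sqrt d,\qquad\|\bar g\|\le\tfrac14\varepsilon\sqrt\lambda . \tag{6.4}$$

We use Gaussian concentration in the following form (Boucheron, Lugosi and Massart (2013, Theorems 3.20, 5.5 and 5.6)). A centred $l$-Lipschitz function $U$ of $\xi$ satisfies
$$\mathbf EU^2\le l^2,\qquad\mathbf Ee^U\le e^{l^2/2},\qquad\mathbf P\{U\ge t\}\le e^{-t^2/(2l^2)}\quad(t>0).$$
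The map $\xi\mapsto g$ is $\sigma$-Lipschitz. With $\rho=\psi$ and $\mathcal E=\{\|g\|\le\psi\}$ we get $\mathbf P(\mathcal E^c)\le e^{-n/2}$, which proves (a).

For (b), drop $1_{\mathcal E}$ and integrate over $g$, using $\|g'\|\le\psi$. Then drop $1_{\mathcal E'}$ and integrate over $g'$. The result is at most
$$\exp\Big\{\frac{\sigma^2\psi^2}{2\varepsilon^4}+\frac{\|\bar g\|^2}{\varepsilon^2}+\frac{\sigma^2\|\bar g\|^2}{2\varepsilon^4}\Big\}\le\exp\Big\{\frac\lambda8+\frac\lambda{16}+\frac\lambda{32}\Big\}\le e^{\lambda/2}.$$
Here we used (6.4), $\|\bar g\|\le\psi/2$ and $\sigma^2\psi^2/\varepsilon^4=d\lambda/(4n)\le\lambda/4$.

It remains to prove (c). By Markov's inequality, $\sigma\|\xi\|\le\frac34\psi\le\frac34\varepsilon\sqrt d$ with probability at least $\frac12$. On this event, by the definition of $d$,
$$\|z-\Pi z\|\le\|z-f_0\|\le\varepsilon\sqrt d\le d^{-2m-2}.$$
Gaussian integration by parts (Stein (1981)), the bound $T\ge0$ and Lemma 2 give, for every $u\in L_2$,
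$$\mathbf E\langle\xi,g-u\rangle=\sigma\,\mathbf E\,T(z)\ge c_0\sigma d/2 .$$
By the Cauchy–Schwarz inequality, $\mathbf E\|g-u\|^2\ge9c_*^2\psi^2$ with $c_*=c_0/(12(m+1)\nu)$. The variance of $\|g-u\|$ is at most $\sigma^2=o(\psi^2)$, so $\mathbf E\|g-u\|\ge2c_*\psi$. Hence
$$\mathbf P\{\|g-u\|\le c_*\psi\}\le e^{-2c_*^2n}.$$
Since $\rho^2/\varepsilon^2=dp=o(n)$, (c) follows. ∎

6.1.3. *Proof of Lemma 2.* Put $h=1/d$ and $R=h^{2m+2}$. Let $P$ be the orthogonal projection onto $V$. At a point of differentiability define $W:V\to L_2$ by $Wv=v-Av$, so that $W^*+A^*=P$.

For fixed $x$, the function $z\mapsto\mu_z(x)$ is Lipschitz on $z_0+V$, with gradient $W^*k_x$. The gradient of a Lipschitz function vanishes almost everywhere on its zero set. By Fubini's theorem, almost every $z$ therefore satisfies
$$W^*k_x=0\quad\text{for almost all } x\text{ with }\mu_z(x)=0. \tag{6.5}$$
Fix such a $z$ with $\|z-\Pi z\|\le R$, and omit it from the notation.

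**1.** We first show that $W^*$ is small on many kernels. Define the continuous functions
$$E(x,y)=\|W^*k_{x,y}\|^2=E(y,x),\qquad E_*(x)=\min_yE(x,y).$$
Apply Lemma 4 with $v=e_i$, $u=We_i$, and sum over $i$. By (6.2),
$$\int\frac{|x-y|^\tau E(x,y)}{|\mu(x)\mu(y)|}\,d\pi\le CT .$$
Let $\Gamma=\{x:\ |\mu(x)-\mu(y)|\le4R|x-y|\text{ for all }y\}$. Since $\|\mu'\|_1\le R$, the Hardy–Littlewood maximal inequality on the line, with constant 2, gives $|\Gamma|\ge\frac12$.

If $x\in\Gamma$ and $\mu(x)>0>\mu(y)$, then $|\mu(y)|\le4R|x-y|\le4R|x-y|^\tau$. Thus
$$\int_{\Gamma\cap\{\mu>0\}}E_*(x)\,dx=\int1_\Gamma(x)\frac{E_*(x)}{\mu(x)}\,d\pi\le4R\int\frac{|x-y|^\tau E(x,y)}{|\mu(x)\mu(y)|}\,d\pi\le CRT .$$
The second marginal gives the same bound on $\Gamma\cap\{\mu<0\}$. By (6.5), $E_*=0$ almost everywhere on $\{\mu=0\}$. Markov's inequality now shows that $E_*\le CRT$ on a set of measure at least $\frac14$.

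Intersect this set with $[h,1-h]$ and choose in it a maximal family of points $x_j$ at mutual distances at least $h$. Their number is at most $d$ and at least $(\frac14-2h)/(2h)\ge d/10$. Choose $y_j$ so that the kernels $\bar k_j=k_{x_j,y_j}$ satisfy
$$\|W^*\bar k_j\|^2\le CRT. \tag{6.6}$$

**2.** Next we extract a subfamily with a biorthogonal system. The intervals $U_j=(x_j-h/2,\ x_j+h/2)$ are disjoint. Draw an edge from $i$ to $j\ne i$ if $y_i\in U_j$. At most one edge leaves each vertex, so every subgraph has a vertex of degree at most 2. The graph is therefore 3-colourable. Let $J$ be a largest colour class. Then $d/30\le|J|\le d$, and $x_i,y_i\notin U_j$ for distinct $i,j\in J$.

For $\chi\in C_c^\infty(0,1)$, integration by parts gives $\langle\chi^{(m+1)},k_x\rangle=(-1)^m\chi'(x)$. Hence
$$\langle\chi^{(m+1)},k_{x,y}\rangle=(-1)^m\,\frac{\chi(y)-\chi(x)}{y-x},\qquad x\ne y .$$
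Fix $\chi_1,\chi_2\in C_c^\infty(-\frac12,\frac12)$ such that $\chi_1(t)=t$ for $|t|\le\frac14$, while $\chi_2(0)=1$ and $\chi_2(t)=0$ for $|t|\ge\frac14$. Let $v_j$ be the derivative of order $m+1$ of $\chi_l((\cdot-x_j)/h)$, normalized in $L_2$. Here $l=1$ if $|x_j-y_j|\le h/4$, and $l=2$ otherwise.

The $v_j$, $j\in J$, are orthonormal. With $\ell_j=\max(|x_j-y_j|,h)\le1$ they satisfy
$$\langle v_j,\bar k_i\rangle=0\quad(i\ne j),\qquad\qquad|\langle v_j,\bar k_j\rangle|\ge c\,h^{m+1/2}/\ell_j .$$
Put $u_j=\bar k_j/\langle v_j,\bar k_j\rangle$. By (6.6), $\|W^*u_j\|^2\le ChT$, and so $\sum_{j\in J}\|W^*u_j\|^2\le CT$.

**3.** We show that $u_j$ is close to $V$. Put $N=\nu d$. The function $k_x$ agrees with an element of $V$ outside one interval of length $1/N$, on which it is bounded by $N^{1-m}$. Averaging gives $\|(I-P)k_{x,y}\|\le N^{1/2-m}$. The same argument, applied to
$$(y-x)\,k_{x,y}(t)=\big((t-x)_+^m-(t-y)_+^m\big)/m!,$$
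gives $|x-y|\,\|(I-P)k_{x,y}\|\le2N^{-1/2-m}$. Together these yield $\ell_j\|(I-P)\bar k_j\|\le2hN^{1/2-m}$. Hence
$$\|(I-P)u_j\|\le C\nu^{1/2-m}.$$
This $C$ depends only on $m$, and $m\ge1$. Fix $\nu$ so that the right side is at most $\frac12$.

**4.** Let $P_0$ be the orthogonal projection onto the span of the $u_j$, $j\in J$. Bessel's inequality for the $v_j$ gives $\|\sum a_ju_j\|^2\ge\sum a_j^2$. So $P_0$ has rank $|J|$, and the Hilbert–Schmidt norm satisfies $\|BP_0\|_{HS}^2\le\sum_j\|Bu_j\|^2$ for every bounded operator $B$. Also $\|A^*\|_{HS}^2\le T$ by (6.2). From $I=(I-P)+W^*+A^*$ we obtain
$$\sqrt{|J|}=\|P_0\|_{HS}\le\tfrac12\sqrt{|J|}+\sqrt{CT}+\sqrt T .$$
Hence $T\ge c|J|\ge c_0d$. ∎

6.1.4. *Proof of Lemma 3.* Put $D=|x-y|^\tau+|a-b|^\tau-|x-b|^\tau-|a-y|^\tau$. Then
$$S_z(x,y)+S_z(a,b)=S_z(x,b)+S_z(a,y)+D\ge D .$$
Both $D$ and the claimed bound are unchanged by the exchange $(x,a)\leftrightarrow(y,b)$ and by reflection of the line. So we may assume $x<b<y$.

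If $a<x$, then
$$D=\tau(1-\tau)\int_a^x\!\!\int_b^y(v-u)^{\tau-2}\,dv\,du\ge\tau(1-\tau)(2\ell)^{\tau-2}\min(x-a,\ell)\,(y-b).$$
If $a>y$, then $D\ge\ell^\tau-(b-x)^\tau\ge\tau\ell^{\tau-1}(y-b)$. Each estimate implies the claim. ∎

6.1.5. *Proof of Lemma 4.* Write $z_t=z+tv$, and let $\mu_t,F_t,S_t,\pi_t$ correspond to $z_t$. Since $\|k_x\|\le1$, we have $\mu_t\to\mu_0$ uniformly. Fix a pair $(x,y)$ satisfying (6.3) for $z$, and put
$$\ell=|x-y|,\qquad M_t=\Big|\int_x^y\mu_t\Big| .$$
The marginals of $\pi_t$ have no atoms and their difference is $\mu_t\,dx$. So the pairs crossing $(x,y)$ have $\pi_t$-mass at least $M_t$.

For $t=0$, Lemma 3 and (6.3) show that this mass is zero. Thus $M_0=0$, which is McCann's local balance property. It follows that
$$M_t=t\,\ell\,\big(|\langle u,k_{x,y}\rangle|+o(1)\big).$$

Put $\delta_x=M_t/(12|\mu_0(x)|)$ and $\delta_y=M_t/(12|\mu_0(y)|)$. For small $t$ both are at most $\ell$, and $|\mu_t|\le2|\mu_0(x)|$ within distance $\delta_x$ of $x$. Hence the pairs $(a,b)$ with $|a-x|\le\delta_x$ have $\pi_t$-mass at most $M_t/3$. The same holds for the pairs with $|b-y|\le\delta_y$.

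If $M_t>0$, there is therefore a pair $(a,b)$ crossing $(x,y)$ with $S_t(a,b)=0$, $|a-x|>\delta_x$ and $|b-y|>\delta_y$. Lemma 3 gives $S_t(x,y)\ge c\ell^{\tau-2}\delta_x\delta_y$. This is trivially true for $M_t=0$ as well. Thus, for $\pi_0$-almost all $(x,y)$,
$$\liminf_{t\downarrow0}\frac{S_t(x,y)}{t^2}\ge c\,\frac{\ell^\tau\langle u,k_{x,y}\rangle^2}{|\mu_0(x)\mu_0(y)|}. \tag{6.7}$$

On the other hand, $S_0=0$ $\pi_0$-almost everywhere. Using (6.1) at $z_t$, we get
$$\begin{aligned}\int S_t\,d\pi_0&=\int\mu_0\,(F_0-F_t)=\langle z-\Pi z,\ \Pi z-\Pi z_t\rangle\\&\le\big\langle(z_t-\Pi z_t)-(z-\Pi z),\ \Pi z_t-\Pi z\big\rangle=t^2\big(\langle u,v-u\rangle+o(1)\big).\end{aligned}$$
Fatou's lemma and (6.7) complete the proof. ∎

**6.2. Proof of Theorem 2.** Constants may now depend on $\beta,Q,L,q,\bar\alpha$. Let $P_\varepsilon$ be the orthogonal projection onto $V_\varepsilon$.

**Lemma 5.** *Let $f\in H(\beta,Q)$, $g=f_*-f$ and $\Lambda=\langle u_*,g\rangle$. Then $\Lambda\ge0$, with $\Lambda=0$ if $g\in\mathcal P_m$, and*
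$$\|g-P_\varepsilon g\|^2\le C\big(\varepsilon\sqrt d\,\Lambda+\Lambda^2+\varepsilon^2\big).$$

6.2.1. *Proof of Theorem 2.*

**I (Upper bound). 1.** With $g=f_*-f$ we have $Y(u)=\langle g,u\rangle-\varepsilon\int u\,dw$. If $f\in\Sigma_*$, then $Y(u_*)/\varepsilon$ is standard normal and $\varepsilon^{-2}\sum Y(e_i)^2$ has the $\chi_n^2$ law. By Laurent and Massart (2000, Lemma 1),
$$\mathbf P\{\chi_n^2>n+2\sqrt{n\lambda'}+2\lambda'\}\le e^{-\lambda'}.$$
Together with the normal tail bound this gives $\mathbf P_f(\mathcal A_\varepsilon^c)\le2\alpha_\varepsilon/3$. Hence $\hat\varrho_\varepsilon\in\Omega(\Sigma_*)$.

**2.** Let $f\in\Sigma$ be arbitrary, and put $D^2=\sum_i\langle g,e_i\rangle^2$. Then
$$\|\hat f_\varepsilon^{(0)}-f\|^2=\|g-P_\varepsilon g\|^2+D^2+\varepsilon^2\chi_{m+1}^2 .$$
For some standard normal variables $\zeta_1,\zeta_2$, we have $Y(u_*)=\Lambda+\varepsilon\zeta_1$ and
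$$\sum_iY(e_i)^2=D^2+2\varepsilon D\zeta_2+\varepsilon^2\chi_n^2\ge\tfrac12D^2-2\varepsilon^2\zeta_2^2+\varepsilon^2\chi_n^2 .$$
On $\mathcal A_\varepsilon$ it follows that
$$0\le\Lambda\le\varepsilon\big(\sqrt{2\lambda'}+|\zeta_1|\big),\qquad D^2\le2\varepsilon^2\big(2\sqrt{n\lambda'}+2\lambda'+2\zeta_2^2+|\chi_n^2-n|\big).$$
We have $n\le Cd$, $c\le\lambda\le d$ and $\lambda'\le C\lambda$. By Lemma 5, on $\mathcal A_\varepsilon$,
$$\psi^{-2}\|\hat f_\varepsilon^{(0)}-f\|^2\le C\Big(1+\zeta_1^2+\zeta_2^2+\chi_{m+1}^2+\frac{|\chi_n^2-n|}{\sqrt n}\Big).$$
Each moment of the right side is bounded uniformly in $f$ and $\varepsilon$. The contribution of $\mathcal A_\varepsilon^c$ to the risk is bounded by the choice of $\bar f_\varepsilon$.

**II (Lower bound).** Since $f_*\in\Sigma_*$ and $\|f_*\|_\infty<L$, the second condition of Definition 1 follows from Theorem 1. ∎

6.2.2. *Proof of Lemma 5.* Work on block $i$ in the coordinate $x$, and multiply $g$ by $(-1)^iQ^{-1}N_0^\beta$. We keep the name $g$ for the result. Its $m$-th derivative is
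$$G(x)=2^{\tau-1}\operatorname{sgn}(x)|x|^\tau-F(x),\qquad\text{where}\quad|F(x)-F(y)|\le|x-y|^\tau .$$
For $x,y\in[r,\frac12]$ with $r>0$, put $b=r^{\tau-2}$. The Hölder condition and Taylor's formula give
$$G(y)-G(-x)\ge\tfrac12\big((2x)^\tau+(2y)^\tau\big)-(x+y)^\tau\ge-b\,(x-y)^2. \tag{6.8}$$
In particular, $s(x):=G(x)-G(-x)\ge0$ on $[0,\frac12]$.

Integration by parts shows that the block contributes to $\Lambda$ a fixed positive multiple of
$$\Lambda_i=\int_{-1/2}^{1/2}\omega G=\int_0^{1/2}\omega s\ge0 .$$
This vanishes if $G$ is constant. It now suffices to prove the approximation bound on one block, with $\Lambda_i$ in place of $\Lambda$.

Let $\Delta\subset[r,\frac12]$ be a closed interval of length $\delta$, and put $\sigma_\Delta=\int_\Delta s$. Consider the Lipschitz function
$$\tilde G(x)=\min_{y\in\Delta}\{G(y)+2b(x-y)^2\},\qquad x\in\Delta .$$
By (6.8), $G(-x)\le\tilde G(x)\le G(x)$. A minimizer $y$ satisfies
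$$G(x)\ge G(y)+2b(x-y)^2\ge G(-x)+b(x-y)^2 .$$
At interior points of differentiability $\tilde G'(x)=4b(x-y)$, so $\tilde G'(x)^2\le16b\,s(x)$. By the Cauchy–Schwarz inequality, for $x,x'\in\Delta$ and either common sign,
$$|G(\pm x)-G(\pm x')|\le s(x)+s(x')+4(b\delta\sigma_\Delta)^{1/2}. \tag{6.9}$$
Below, $\bar G$ denotes the mean of $G$ over the cell $\pm\Delta$ under consideration.

**a.** $m=0$. Here $\delta=1/(2d)$. On every cell except $[0,\delta]$ we may take $r=\delta$. The left side of (6.9) is also at most $2\delta^\tau$. Its square is therefore at most
$$4\delta^\tau\big(s(x)+s(x')\big)+32b\delta\sigma_\Delta .$$
Integrating over $x,x'$ and dividing by $2\delta$ gives $\int_{\pm\Delta}(G-\bar G)^2\le20\delta^\tau\sigma_\Delta$. The two cells adjacent to $0$ contribute at most $C\delta^{2\tau+1}$. The total is at most
$$C\big(d^{-\tau}\Lambda_i+d^{-2\tau-1}\big)\le C\big(\varepsilon\sqrt d\,\Lambda_i+\varepsilon^2\big).$$

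**b.** $m\ge1$. By (6.9),
$$\int_{\pm\Delta}|G-\bar G|\le2\sigma_\Delta+4\delta(b\delta\sigma_\Delta)^{1/2}.$$
Integrating $m$ times, we find a polynomial of degree at most $m$ that differs from $g$ on $\pm\Delta$ by at most $\delta^{m-1}$ times this quantity. The squared $L_2$-error on the cell is thus at most
$$C\big(b\,\delta^{2m+2}\sigma_\Delta+\delta^{2m-1}\sigma_\Delta^2\big).$$

Let $I$ be one of the intervals $[r,2r]$, $[\frac12-2r,\frac12-r]$ of Section 5.2, and put $\Lambda_I=\int_I\omega s$. For its cells,
$$\delta=r/n_r,\qquad b\le r^{-2},\qquad\sum_{\Delta\subset I}\sigma_\Delta\le Cr^{-m+1/2-\eta}\Lambda_I .$$
Recall that $n_r\ge\max(1,dr^{2\eta})$ and $(4m+5)\eta=\frac12$. The squared error on $\pm I$ is at most
$$C\big(n_r^{-2m-2}r^{m+1/2-\eta}\Lambda_I+n_r^{-1}r^{-2\eta}\Lambda_I^2\big)\le C\big(d^{-2m-2}r^m\Lambda_I+d^{-1}r^{-4\eta}\Lambda_I^2\big).$$
Here $d^{-2m-2}\le C\varepsilon\sqrt d$ and $r^{-4\eta}\le\varepsilon^{-2/(4m+5)}\le2d$. Summing over $I$ gives $C(\varepsilon\sqrt d\,\Lambda_i+\Lambda_i^2)$. By Taylor's formula the end cells contribute at most $C\varepsilon^{2\beta+1}\le C\varepsilon^2$. ∎

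## 7. Appendix. Proofs of Propositions 1 and 2

**7.1. Proof of Proposition 1.** Suppose that $\mathbf P_{f_0}\{\hat r_\varepsilon>c_*\psi_\varepsilon\}\le\alpha$ along a sequence $\varepsilon\to0$. Apply (5.1) along this sequence to the centre of the ball, with $\mathcal B_\varepsilon=\{\hat r_\varepsilon\le c_*\psi_\varepsilon\}$. The largest probability of non-coverage is then at least $1-\alpha^{1/4}-o(1)$. This contradicts $\gamma+\alpha^{1/4}<1$.

For the converse take $q=1$ in Theorem 2. The ball with centre $\hat f_\varepsilon$ and radius $(M^*+1)\hat\varrho_\varepsilon/\gamma$ is $\gamma$-honest by Markov's inequality. Under $f_*$ we have $\hat\varrho_\varepsilon=\psi_\varepsilon$ with probability at least $1-2\alpha/3$. ∎

**7.2. Proof of Proposition 2.** Apply (5.1) with $\tilde f_\varepsilon=f_0$, taking for $\mathcal B_\varepsilon$ the acceptance region of a test. Since $f_0$ and the test may depend on $\varepsilon$, the infimum in the proposition is at least $c_*\psi_\varepsilon$ for small $\varepsilon$.

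For the upper bound, accept $f=f_*$ on the event
$$\mathcal A_\varepsilon\cap\{\|\hat f_\varepsilon^{(0)}-f_*\|\le\psi_\varepsilon\}.$$
By (1.2), the first type error is at most
$$\tfrac23\alpha_\varepsilon+\mathbf P\{\chi_{m+1}^2>\sqrt{d_\varepsilon\lambda_\varepsilon}\}\le\tfrac23\alpha_\varepsilon+Ce^{-\sqrt{d_\varepsilon\lambda_\varepsilon}/4}\le\alpha_\varepsilon$$
for small $\varepsilon$. If $\|f-f_*\|\ge(H+1)\psi_\varepsilon$, acceptance implies $\|\hat f_\varepsilon-f\|\ge H\hat\varrho_\varepsilon$. By Theorem 2 with $q=1$, this has probability at most $(M^*+1)/H$ for small $\varepsilon$. Take $H=(M^*+1)/\gamma$. ∎

## REFERENCES

[1] Abdalla, P., Paouris, G. and Vershynin, R. (2026). On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

[2] Bagdasarov, S.K. (1999). Extremal functions of integral functionals in $H^\omega[a,b]$. *Izv. Math.* **63**, 425–480.

[3] Balakrishnan, S. and Wasserman, L. (2019). Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. *Ann. Statist.* **47**, 1893–1927.

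[4] Baraud, Y. (2004). Confidence balls in Gaussian regression. *Ann. Statist.* **32**, 528–551.

[5] Benyamini, Y. and Lindenstrauss, J. (2000). *Geometric Nonlinear Functional Analysis*, Vol. 1. Amer. Math. Soc., Providence.

[6] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

[7] Cai, T.T. and Low, M.G. (2006). Adaptive confidence balls. *Ann. Statist.* **34**, 202–228.

[8] Hoffmann, M. and Lepski, O. (2002). Random rates in anisotropic regression (with discussion). *Ann. Statist.* **30**, 325–396.

[9] Ingster, Yu.I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives. I–III. *Math. Methods Statist.* **2**, 85–114, 171–189, 249–268.

[10] Kim, I. (2026). High-confidence minimax testing with prescribed errors. arXiv:2606.31593.

[11] Korneichuk, N. (1991). *Exact Constants in Approximation Theory*. Cambridge University Press.

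[12] Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28**, 1302–1338.

[13] Lepski, O.V. (1997). How to improve accuracy of estimation. SFB 373 Discussion Paper 1997,21, Humboldt University, Berlin.

[14] McCann, R.J. (1999). Exact solutions to the transportation problem on the line. *Proc. R. Soc. Lond. A* **455**, 1341–1380.

[15] McShane, E.J. (1934). Extension of range of functions. *Bull. Amer. Math. Soc.* **40**, 837–842.

[16] Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.* **28**, 1083–1104.

[17] Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* **34**, 229–253.

[18] Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135–1151.

[19] Villani, C. (2003). *Topics in Optimal Transportation*. Amer. Math. Soc., Providence.

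[20] Wei, Y. and Wainwright, M.J. (2020). The local geometry of testing in ellipses: tight control via localized Kolmogorov widths. *IEEE Trans. Inform. Theory* **66**, 5110–5129.

[21] Wei, Y., Wainwright, M.J. and Guntuboyina, A. (2019). The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. *Ann. Statist.* **47**, 994–1024.
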